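# A Chaos Threshold for Covariate-adjusted Greedy Selection among Gaussian Null Genes in Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** A list of prognostic genes may change completely when clinical covariates enter the model, and such a change is often read as a sign of confounding. We prove that it can occur with no confounding at all. We study orthogonal greedy forward selection under Kaplan–Meier weighted least squares, with $N$ observed failures, positive weights of comparable size, and $p$ independent Gaussian null genes. Selection is run twice on the same data, with and without one pure noise covariate that is sub-Gaussian with a bounded density. Suppose $N^{1+\alpha}\le p\le\exp(N^{1/3}/\log^2N)$ for some $\alpha>0$. For lists of diverging length $k\le N/2$, the shared fraction tends to one if $k(\log p)^2/N\to0$ and to zero if $k(\log p)^2/N\to\infty$. After $N/2$ steps, the number of shared genes is still of exact order $N/(\log p)^2$. Marginal screening is stable under the same perturbation. Without censoring, deleting one patient with a moderate residual and leverage has the same effect as adding the covariate.

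**Key words and phrases:** Accelerated failure time model; Confounder adjustment; Forward selection; Instability; Kaplan–Meier weights.

## 1 Introduction

The main product of a prognostic expression study is a list of genes. It is commonly obtained by ranking many candidates on their marginal association with survival and then building a sparse regression model. Clinical covariates are usually available too, so the analyst can produce one list with adjustment and another without.

Xia et al. [2016] developed adjusted screening and SCAD selection for the accelerated failure time (AFT) model. In their lung cancer analysis, the adjusted and unadjusted lists had no gene in common. They interpreted this as an indication that the unadjusted markers were confounded with the clinical factors. Such an interpretation needs a benchmark: how much should a list change when the added covariate is unrelated to the outcome and to every gene? Such a covariate removes a fraction of order $1/N$ of the residual variation, so one might expect almost no change.

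Breiman [1996] argued, through heuristics and experiments, that subset selection reacts strongly to small changes in the data. Ein-Dor et al. [2005] and Michiels et al. [2005] documented unstable gene signatures under resampling of patients. Xu et al. [2012] proved that sparsity conflicts with uniform stability, which is a worst-case notion. The theory of forward methods concerns sure screening and consistency (Wang [2009], Ing and Lai [2011]) and the arrival of the first false variable (Su [2018]). Fan et al. [2018] studied how well false variables can fit a response. These results do not determine how many selected variables survive a minimal perturbation of a typical data set.

We determine this number for orthogonal greedy selection, assuming independent Gaussian null genes and positive weights of comparable size. For $N^{1+\alpha}\le p\le\exp(N^{1/3}/\log^2N)$, there is a transition at list length $N/(\log p)^2$. Much shorter lists are almost unchanged by a noise covariate, while much longer lists are almost entirely replaced. The customary length $N/\log N$ lies on the unstable side, and this remains true up to $p=\exp(N^{1-\alpha})$. To our knowledge, this is the first rigorous threshold of this kind for a selection algorithm. We use the word chaos as it is used for disordered systems (Chatterjee [2014]). The mechanism resembles the square-root growth of perturbations in threshold networks (van Vreeswijk and Sompolinsky [1998]).

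Section 2 defines the procedures, and Section 3 states the results. Section 4 returns to the lung cancer lists, and Section 5 discusses the scope of the theory. Conditions and proofs are in the Appendix.

## 2 Two-step analysis procedure

Let $T_i$ and $C_i$ be the log failure and censoring times of $n$ subjects, with $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. After ordering by $Y_i$, the Kaplan–Meier weights are
$$
w_i=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}} .
$$
Only the $N$ observed failures have positive weight, so all vectors are restricted to them. Write $y\in\mathbb R^N$ for the response, $W$ for the diagonal matrix of weights, and $X_1,\dots,X_p$ for the candidate genes.

Both analyses include the columns of a matrix $Z$. It contains the intercept and may contain genuine confounders and genes already found. The adjusted analysis also includes the columns of a matrix $\mathbf U$. Primes refer to the adjusted analysis.

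### 2.1 Variable screening

Let $r_1$ be the weighted least squares residual of $y$ on $Z$, and $r_1'$ the residual on $(Z,\mathbf U)$. The screened set $M_k$ consists of the $k$ genes with the largest scores $|X_j^TWr_1|$. The set $M_k'$ is defined from $r_1'$. This is the partial residual screening of Xia et al. [2016], with genes standardized by their population variances.

### 2.2 Variable selection

Orthogonal greedy selection repeats this operation one gene at a time. Start with $S_0=\emptyset$. For $t=1,2,\dots$:

- Step 1. Compute the weighted least squares residual $r_t$ of $y$ on $Z$ and the genes in $S_{t-1}$.
- Step 2. Let $j_t$ maximize $|X_j^TWr_t|$, and put $S_t=S_{t-1}\cup\{j_t\}$.

Using $(Z,\mathbf U)$ in place of $Z$ gives the lists $S_t'$. The two-step version restricts the maximization to $M_m$, or to $M_m'$ in the adjusted analysis, where $m=\lfloor N/\log N\rfloor$.

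## 3 Asymptotic results

Put $\ell=\log p$ and $k_*=\lfloor N/2\rfloor$. Conditions (C1)–(C3) are stated in the Appendix. In brief:

- The candidates are independent Gaussian null genes, with $N^{1+\alpha}\le p\le\exp(N^{1-\alpha})$.
- The positive weights have bounded ratios. No model is assumed for the response.
- The adjustment contains a sub-Gaussian noise covariate with bounded density, and removes a fraction $o_p(1/\ell)$ of the residual sum of squares.

The last bound is automatic for a single noise covariate. With equal weights, the adjustment may instead be the deletion of one patient with a moderate residual and leverage.

**Theorem 1.** *Assume (C1)–(C3), $k\to\infty$ and $k\le k_*$. Then:*

a. *$|M_k\cap M_k'|/k\to1$ in probability.*

b. *If $k\ell^2/N\to0$, then $|S_k\cap S_k'|/k\to1$ in probability.*

Screening is therefore stable at all these lengths. The next theorem shows that the restriction in part b cannot be removed.

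**Theorem 2.** *Assume (C1)–(C3) and $k\le k_*$. Then:*

a. *The number of shared genes satisfies*
$$
|S_{k_*}\cap S'_{k_*}|=O_p\Big(\frac N{\ell^2}+\Big(\frac N\ell\Big)^{1/2}\log^3N\Big).
$$
*In particular, $|S_k\cap S_k'|/k\to0$ in probability for $k=\lfloor N/\log N\rfloor$.*

b. *Suppose $\ell\le N^{1/3}/\log^2N$. Then $\ell^2|S_{k_*}\cap S'_{k_*}|/N$ and its reciprocal are both $O_p(1)$. If $k\ell^2/N\to\infty$, then $|S_k\cap S_k'|/k\to0$ in probability.*

c. *Suppose $N^\alpha\le\ell\le N^{1/3}/\log^2N$, $k\ell^2/N\to\infty$ and $k\ell^2/N=o(\log N)$. Then the shared fraction of the two lists of length $k$ from the two-step version also tends to zero in probability.*

In part c, the two screened sets almost coincide, but the lists selected from them are almost disjoint.

The scale $N/\ell^2$ has a simple explanation. A discrepancy of $D$ genes moves the direction of the residual by about $(D\ell/N)^{1/2}$. A change of $\ell^{-1/2}$ in an extreme Gaussian score changes its tail probability by a constant factor. The discrepancy therefore alters a fraction of about $(D\ell^2/N)^{1/2}$ of later decisions. Over $N/\ell^2$ steps, any small discrepancy produces a much larger one.

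The conclusion persists when true genes compete with the null genes. Write $\tau_T$ and $\tau_C$ for the upper endpoints of the supports of $T$ and $C$.

**Corollary 3.** *Let subjects be i.i.d. from the AFT model $T=\beta^TX^{(1)}+\varepsilon$, with a fixed number $s$ of fixed nonzero coefficients. Suppose that:*

- *$(X^{(1)},\varepsilon)$ has finite second moments, $\mathrm{Cov}(X^{(1)})$ is nonsingular, and $\varepsilon$ has a conditional density with mean zero given $X^{(1)}$;*
- *$C$ is continuous and $\tau_T<\tau_C$;*
- *$U$ is sub-Gaussian with bounded density, and there are $p$ standard normal null genes, with $n^{1+\alpha}\le p\le\exp(n^{1-\alpha})$;*
- *$(X^{(1)},\varepsilon)$, $C$, $U$ and the null genes are mutually independent.*

*Run greedy selection on all $s+p$ genes, starting from the intercept, with and without linear adjustment for $U$. With probability tending to one, both runs select the true genes first. The shared fraction of their lists of length $\lfloor n/\log n\rfloor$ nevertheless tends to zero in probability.*

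## 4 The lung cancer gene lists

The analysis of Xia et al. [2016] had 235 observed failures, 22283 genes and lists of length 14. Hence $k(\log p)^2/N\approx6$. Real genes are correlated, their selector was SCAD, and our results are asymptotic. This number therefore does not establish why their lists differ. Corollary 3 does show that nearly disjoint lists are not, in general, evidence of confounding.

A benchmark for any selector can be obtained by permuting the clinical covariates across patients and recomputing the adjusted list. The observed overlap can then be compared with the overlaps produced by covariates known to be irrelevant.

## 5 Concluding Remarks

The instability concerns false discoveries. A rule that stops before admitting any null gene is unaffected. Replacing $X_j$ by $X_j+Z\gamma_j$ changes neither run, so Theorems 1 and 2 also allow genes to be correlated through $Z$.

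The proof uses least squares mainly through three properties. The score direction depends on the genes only through those already selected, is orthogonal to those genes, and moves at a diffusive rate. This suggests extensions to other losses. We have not treated SCAD, forward selection by partial correlation, or general dependence among genes. For $\ell>N^{1/3}/\log^2N$, we do not claim that Theorem 2a is sharp.

## References

L. Breiman. Heuristics of instability and stabilization in model selection. *Annals of Statistics*, 24:2350–2383, 1996.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

L. Ein-Dor, I. Kela, G. Getz, D. Givol, and E. Domany. Outcome signature genes in breast cancer: is there a unique set? *Bioinformatics*, 21:171–178, 2005.

J. Fan, Q.-M. Shao, and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Annals of Statistics*, 46:989–1017, 2018.

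D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Annals of Mathematical Statistics*, 22:372–381, 1951.

C.-K. Ing and T. L. Lai. A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, 21:1473–1513, 2011.

S. Michiels, S. Koscielny, and C. Hill. Prediction of cancer outcome with microarrays: a multiple random validation strategy. *Lancet*, 365:488–492, 2005.

M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015:9594–9617, 2015.

W. Stute. Consistent estimation under random censorship when covariables are present. *Journal of Multivariate Analysis*, 45:89–103, 1993.

W. Stute and J.-L. Wang. The strong law under random censorship. *Annals of Statistics*, 21:1591–1607, 1993.

W. J. Su. When is the first spurious variable selected by sequential regression procedures? *Biometrika*, 105:517–527, 2018.

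J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics*, 18:529–539, 1947.

C. van Vreeswijk and H. Sompolinsky. Chaotic balanced state in a model of cortical circuits. *Neural Computation*, 10:1321–1371, 1998.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Wang. Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association*, 104:1512–1524, 2009.

X. Xia, B. Jiang, J. Li, and W. Zhang. Low-dimensional confounder adjustment and high-dimensional penalized estimation for survival analysis. *Lifetime Data Analysis*, 22:547–569, 2016.

H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34:187–193, 2012.

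## Appendix: Conditions and Proofs

We condition on $y$, $W$ and $Z$ and treat them as nonrandom. Write $\|r\|_W^2=r^TWr$, $\phi=1-\|r_1'\|_W^2/\|r_1\|_W^2$ and $\omega=(\log N)^{1/4}$.

**(C1)** $X_1,\dots,X_p$ are independent standard Gaussian vectors in $\mathbb R^N$, independent of $\mathbf U$. For a fixed $\alpha\in(0,1/2]$, $N^{1+\alpha}\le p\le\exp(N^{1-\alpha})$.

**(C2)** The positive weights satisfy $\max w_i/\min w_i\le\kappa$ for a fixed $\kappa$. The matrix $Z$ contains the intercept. The matrix $(Z,\mathbf U)$ has at most $N/4$ columns, and almost surely $y$ is not in its span.

**(C3)** $\phi\ell\to0$ in probability, and one of the following holds.

- (a) The first column of $\mathbf U$ has i.i.d. entries from a fixed sub-Gaussian law with bounded density.
- (b) The weights are equal, and $\mathbf U$ is the indicator of a subject $i$ whose leverage in $Z$ is at most $1/2$ and for whom $\omega^{-1}\le\sqrt N|r_{1i}|/\|r_1\|\le\omega$.

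In case (b), adjustment is equivalent to deleting subject $i$, and $\phi\le2\omega^2/N$.

In case (a), suppose the columns are finitely many fixed functions of the noise covariate, with finite fourth moments. Center and orthonormalize them in the population, and let $P$ be the Euclidean projection onto the orthogonal complement of $Z$. Then
$$
\phi\le\frac{\kappa\|\mathbf U^TWr_1\|^2}{\|Wr_1\|^2\,\lambda_{\min}(\mathbf U^TP\mathbf U)}=O_p(1/N),
$$
because $\mathbf U^TP\mathbf U/\mathrm{tr}P\to I$ by Chebyshev's inequality. So the requirement on $\phi$ is automatic in these situations.

**Notation.** Rescale the weights to lie in $[1/\kappa,1]$. Constants $c,C>0$ depend only on $\alpha$, $\kappa$ and the law in (C3). Throughout, $N$ is large. Let $\gamma$ be standard Gaussian measure, $\mu=p\gamma$, and $\bar\Phi$ the normal tail function.

Call the unadjusted run $A$ and the adjusted run $B$. For run $A$ define
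$$
e_t=\frac{Wr_t}{\|Wr_t\|},\quad \theta_t=|\langle X_{j_t},e_t\rangle|,\quad H_t=\{x:|\langle x,e_t\rangle|\ge\theta_t\},\quad A_t=\bigcup_{s\le t}H_s .
$$
Define $e_t',\theta_t',H_t',B_t$ likewise. A *direction* $f$ is any $e_t$ or $e_t'$ with $t\le k_*$. Its threshold and region are $\theta_f$ and $H_f$. For a gene $j$ selected by the run under discussion, $\sigma_j$ is the sign of its score when selected.

By the normal equations, each direction is orthogonal to all genes selected earlier in its run, and each $e_t'$ is orthogonal to $\mathbf U$. A direction is *free of* gene $j$ if its run has not selected $j$ earlier. It then equals the corresponding direction of the run performed without gene $j$, which is independent of $X_j$. In the same way, almost surely,
$$
j\in S_t\iff X_j\in A_t^{(-j)},\qquad j\in S_t'\iff X_j\in B_t^{(-j)},\tag{A.1}
$$
where the superscript indicates removal of gene $j$.

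We use the elementary bounds, for $t\ge0$,
$$
\bar\Phi(x-t)\le\bar\Phi(x)e^{(x_++1)t},\qquad \bar\Phi(x+t)\le\bar\Phi(x)e^{-xt-t^2/2}\quad(x\ge0).\tag{A.2}
$$
We also use Dudley's inequality (Vershynin [2018], Section 8.1) in the following form. If $\|f_s-f_t\|^2\le d^2|s-t|/q$ for $0\le s,t\le q$, and $g$ is a centered vector with bounded sub-Gaussian norm, then
$$
P\big(\max_t|\langle g,f_t-f_0\rangle|>x\big)\le Ce^{-cx^2/d^2}.\tag{A.3}
$$

**Lemma 4.** *Let $g\sim\gamma$, and let $h_0,\dots,h_q$ have norms at most $\sigma\in[1/2,1]$. Put $\Delta=E\max_i|\langle g,h_i-h_0\rangle|$. For $\vartheta\ge1$,*
$$
P\big(\max_i|\langle g,h_i\rangle|\ge\vartheta\big)\le2\bar\Phi(\vartheta/\sigma)\exp(C\Delta\vartheta+C\Delta^2\vartheta^2).
$$

*Proof.* Decompose $g$ into a standard normal coordinate $z$ along $h_0$ and an independent orthogonal part $\xi$. Use any axis if $h_0=0$. The maximum is at most $\sigma|z|+V$, where $V=\max_i|\langle\xi,h_i-h_0\rangle|$. By (A.2), the probability is at most $2\bar\Phi(\vartheta/\sigma)Ee^{C\vartheta V}$. Now $EV\le\Delta$, and $V$ is $C\Delta$-Lipschitz in $g$. Gaussian concentration completes the proof. □

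**Lemma 5.** *With probability $1-O(N^{-10})$, the following hold.*

a. *If $f,f'$ are free of $j$, then $|\langle X_j,f\pm f'\rangle|\le C\sqrt\ell\,\|f\pm f'\|$. Also $|\langle X_j,f\rangle|\le C\sqrt\ell$ for every gene and every direction.*

b. *$\|\sum_{j\in J}\pm X_j\|^2\le CN|J|$ for all signs and all $J$ with $|J|\le N/\ell$.*

c. *$\|e_t-e_s\|^2\le C|t-s|\ell/N$, likewise for run $B$, and $\|e_1-e_1'\|^2\le C\phi$.*

*Proof.* For part a, apply the Gaussian tail bound to the runs without gene $j$, and take a union over at most $CpN^2$ choices. A direction that is not free of $j$ is orthogonal to $X_j$.

Part b follows from a chi-squared tail bound and a union over at most $(2p+1)^{N/\ell}\le e^{2N}$ choices.

Every fitted space has dimension at most $3N/4$. The same removal argument, with a lower chi-squared bound, shows that each unselected gene has squared distance at least $N/8$ from the current fitted space $V_i$. By orthogonality of successive updates,
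$$
\|r_s-r_t\|_W^2=\sum_{i=s}^{t-1}\frac{\langle X_{j_i},Wr_i\rangle^2}{\mathrm{dist}_W(X_{j_i},V_i)^2}\le\frac{C(t-s)\ell}{N}\|r_s\|_W^2 .
$$
Also $\|r_1-r_1'\|_W^2=\phi\|r_1\|_W^2$. Multiplying by $W$ and normalizing gives part c. □

The next lemma converts Gaussian volumes into numbers of genes. It rests on the statistically equivalent blocks of Tukey [1947] and Fraser [1951].

**Lemma 6.** *Both $\gamma(A_k)$ and $\gamma(B_k)$ have the $\mathrm{Beta}(k,p-k+1)$ law. With probability $1-O(N^{-10})$, for all $0\le s<t\le k_*$ and $0\le k\le k_*$, each of*
$$
|(S_t\setminus S_s)\setminus S_k'|\qquad\text{and}\qquad\mu\{(A_t\setminus A_s)\setminus B_k\}
$$
*is at most twice the other plus $C\log N$. The same holds with the runs exchanged.*

*Proof.* Condition on $\mathbf U$. Perform $k$ steps of run $B$, and then run $A$. At each step, lower the threshold continuously from infinity until it meets a gene not yet selected by that run. Let $E$ be the total region swept so far. Call a gene discovered when it first enters $E$.

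Given the history at the $i$th discovery, the other $p-i$ genes are independent with law $\gamma(\cdot\mid E^c)$. Until the next discovery, the growth of $E$ is determined by that history, and $\gamma(E)$ grows continuously. Prolong the sweep in any continuous manner after the runs end. It follows that the increments of $-(p-i)\log\{1-\gamma(E)\}$ between discoveries are independent standard exponentials. This gives the beta law, and discoveries form a unit Poisson process in the resulting clock.

The two runs discover at most $N$ genes. Outside an event of exponentially small probability, the clock stays below $2N$. Since $N/p\to0$, its increments are then $1+o(1)$ times those of $\mu(E)$.

During steps $s+1,\dots,t$ of run $A$, the number of discoveries and the mass swept are the two quantities in the statement. Apply Poisson Chernoff bounds to all intervals in $[0,2N]$ with integer endpoints, and take a union over $k$. Then exchange the runs. □

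On the events of Lemmas 5 and 6, every direction $f$ at step $t$ satisfies
$$
\mu(H_f)\le2t+C\log N,\qquad c\sqrt\ell\le\theta_f\le C\sqrt\ell .\tag{A.4}
$$
The lower bound uses $p\ge N^{1+\alpha}$.

*Proof of Theorem 1.* For part b, apply Lemma 4 with $\sigma=1$ to the first $k$ directions of both runs. Lemma 5c and (A.3) give $\Delta\le C(k\ell/N)^{1/2}+C\phi^{1/2}=o_p(\ell^{-1/2})$. Take $\vartheta$ to be the smallest of their thresholds, attained at $f$. Then
$$
\mu(A_k\cup B_k)\le\{1+o_p(1)\}\mu(H_f)\le\{1+o_p(1)\}\max\{\mu(A_k),\mu(B_k)\}.
$$
By the beta law, $\mu(A_k)/k$ and $\mu(B_k)/k$ tend to one in $L^2$. Hence $E\mu(A_k\setminus B_k)=o(k)$. Apply this to $p-1$ genes and use (A.1) to get $E|S_k\setminus S_k'|=o(k)$.

For part a, keep the directions fixed at $e_1$ and $e_1'$, and use the ordered scores as thresholds. The beta law and (A.1) still hold, and now $\Delta\le C\phi^{1/2}$ for every $k$. □

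**Preparation for Theorem 2.** Put $b=\lceil N/\ell^2\rceil$ and $\Lambda=\min(\ell,N/\ell)$. By (C1),
$$
N/b\le\min(\ell^2,N)\le\Lambda^{1/\alpha}.\tag{A.5}
$$
Let $K_0$ be the least multiple of $b$ exceeding $C_0b+(N/\ell)^{1/2}\log^3N$. The constant $C_0$ is chosen in Lemma 10, and $c,C$ do not depend on it. Note that $K_0\ge N^{\alpha/2}$ and
$$
d_N^2:=K_0\ell/N=O(\ell^{-1}+N^{-\alpha/3}).
$$

In case (C3a), let $u$ be the first column of $\mathbf U$ minus its expectation. In case (C3b), let $u=\sqrt N\,\mathbf U$. In both cases $\langle u,e_t'\rangle=0$ for all $t$. Define
$$
\Omega_0=\{\omega^{-1}\le|\langle u,e_1\rangle|\le\omega,\ \ \|u\|\le C\sqrt N,\ \ \phi\le1/\ell\}.
$$
This event does not involve the genes, and $P(\Omega_0)\to1$. In case (a) we use that a unit linear combination of independent variables with densities bounded by $D$ has density bounded by $\sqrt2D$ (Rudelson and Vershynin [2015]).

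Let $\mathcal G$ be the intersection of $\Omega_0$, the events of Lemmas 5 and 6, and the event
$$
\max_{t\le2K_0}|\langle u,e_t-e_1\rangle|\le(2\omega)^{-1}.
$$
We claim that
$$
P(\Omega_0\setminus\mathcal G)\le CN^{-10}+C\exp\{-c/(\omega d_N)^2\}=o(\ell^{-4}).\tag{A.6}
$$
In case (a), $u$ is independent of run $A$, so this follows from (A.3) and Lemma 5c.

In case (b), let $u^\circ$ be the component of $u$ orthogonal to $(Z,y)$. Then
$$
\langle u,e_t-e_1\rangle=-\tfrac12\langle u,e_1\rangle\|e_t-e_1\|^2+\langle u^\circ,e_t-e_1\rangle .
$$
The first term is $O(\omega d_N^2)=o(1/\omega)$. The law of run $A$ is invariant under rotations fixing $(Z,y)$. In the second term we may therefore replace $u^\circ$ by an independent uniform vector of the same length in the orthogonal complement. That vector has bounded sub-Gaussian norm, so (A.3) applies again.

Lemmas 7–10 are deterministic statements on $\mathcal G$. Write $D(f,f')=\min(\|f-f'\|,\|f+f'\|)$, and let $L=\lfloor c_0N/\ell\rfloor$ for a small constant $c_0$. Then $L/b\ge c\Lambda$ and $K_0=o(L)$.

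**Lemma 7.** *Let $f$ be a direction at step $t$, and let $J$ be a set of genes selected by its run during the preceding $L$ steps. If $f'$ is free of every gene in $J$, then*
$$
\ell D(f,f')^2\ge c\min(|J|/b,\ell).
$$
*Consequently, directions at steps $s<t$ with $s\le L/2$, from either run, satisfy*
$$
\ell D(f,f')^2\ge c\min\{(t-s)/b,\Lambda\}.\tag{A.7}
$$

*Proof.* There is nothing to prove if $D(f,f')$ exceeds a small constant. Otherwise, choose the sign of $f'$ so that it is close to $f$. By Lemma 5c and the choice of $c_0$, $f'$ is also close to the direction that selected each $j\in J$. Lemma 5a and (A.4) then give $\sigma_j\langle X_j,f'\rangle\ge c\sqrt\ell$. Since $\langle X_j,f\rangle=0$, Lemma 5b yields
$$
c\sqrt\ell\,|J|\le\Big\langle\sum_{j\in J}\sigma_jX_j,\ f'-f\Big\rangle\le C\sqrt{N|J|}\,D(f,f').
$$
This proves the first claim. For (A.7), at least $\min(t-s,L/2)$ of the genes selected in the $L$ steps before $t$ were not selected before step $s$ in the run of $f'$. □

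Fix a horizon $K\in[K_0,2K_0]$, and let $\mathcal F$ contain the first $K$ directions of both runs. All of them are within $o(1)$ of $e:=e_1$. For $\xi\perp e$, define
$$
h(\xi)=\min_{f\in\mathcal F}\frac{\theta_f-\langle\xi,f\rangle}{\langle e,f\rangle},\qquad \nu(d\xi)=p\bar\Phi\{h(\xi)\}\,\gamma_\perp(d\xi),
$$
where $\gamma_\perp$ is standard Gaussian measure on $e^\perp$. Thus $h(\xi)\le\theta_1$ is the height at which the line $\lambda e+\xi$ enters the union of the half-spaces $\{\langle x,f\rangle\ge\theta_f\}$. The total mass of $\nu$ is the $\mu$-measure of that union. By symmetry and Lemma 6, it lies in $[K/5,5K]$.

Call $\xi$ *regular* if $h(\xi)\ge\frac12\min_{f\in\mathcal F}\theta_f$. An irregular $\xi$ has $\langle\xi,f\rangle\ge c\sqrt\ell$ for some $f$, while each $\langle\xi,f\rangle$ has variance $o(1)$. Irregular points therefore have $\nu$-mass $o(1)$.

Assign each regular $\xi$ to the first direction attaining the minimum, in a fixed ordering. For $\mathcal F_1\subset\mathcal F$, let $\nu(\mathcal F_1)$ be the mass assigned to its members. Call a vector $v$ *admissible* if $\|v\|\le1$ and $|\langle v,f\rangle|\le\ell^{-1/2}$ for all $f\in\mathcal F$.

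**Lemma 8.** *Let $\mathcal F_1,\mathcal F_2\subset\mathcal F$ and $0<\eta\le1$. Suppose an admissible $v$ satisfies $\langle v,f\rangle\le0$ on $\mathcal F_1$ and $\langle v,f\rangle\ge\eta\ell^{-1/2}$ on $\mathcal F_2$. Then*
$$
\mu\Big(\bigcup_{f\in\mathcal F_1}H_f\setminus\bigcup_{f\in\mathcal F_2}H_f\Big)\ge\frac{c\,\eta\,\nu(\mathcal F_1)^2}{K}-1 .
$$

*Proof.* Let $G$ be the set assigned to $\mathcal F_1$, put $\rho=\eta\ell^{-1/2}$, and consider the shell
$$
\Xi=\{\lambda e+\xi:\ \xi\in G,\ h(\xi)\le\lambda<h(\xi)+\rho\}.
$$
Every $x\in\Xi-v$ satisfies $\langle x,f\rangle\ge\theta_f$ for some $f\in\mathcal F_1$, and $\langle x,f'\rangle<\theta_{f'}$ for all $f'\in\mathcal F_2$. Such a point can lie in $H_{f'}$ only through the negative half-space, which forces $\langle x,f-f'\rangle\ge c\sqrt\ell$. Because $\|f-f'\|=o(1)$, these points have total $\mu$-mass $o(1)$. It remains to bound $\mu(\Xi-v)$ from below.

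On $\Xi$, translation by $-v$ multiplies the Gaussian density by $\exp(\langle x,v\rangle-\|v\|^2/2)\ge c\exp\langle\xi,v\rangle$. For regular $\xi$, (A.2) gives $\bar\Phi(h)-\bar\Phi(h+\rho)\ge c\eta\bar\Phi(h)$. By the Cauchy–Schwarz inequality,
$$
\mu(\Xi-v)\ge c\eta\int_G\exp\langle\xi,v\rangle\,d\nu\ge\frac{c\eta\,\nu(G)^2}{\int\exp(-\langle\xi,v\rangle)\,d\nu}.
$$
Let $v^\perp$ be the projection of $v$ onto $e^\perp$. The denominator equals
$$
\exp(\|v^\perp\|^2/2)\int p\bar\Phi\{h(\xi-v^\perp)\}\,\gamma_\perp(d\xi).
$$
Admissibility gives $|h(\xi-v^\perp)-h(\xi)|\le4\ell^{-1/2}$. Since $h\le C\sqrt\ell$, (A.2) bounds the denominator by $C\nu(e^\perp)\le CK$. □

The next lemma amplifies the effect of $u$ to a fixed fraction of the list.

**Lemma 9.** *There is $c_1>0$ such that $|S_K\setminus S_K'|\ge c_1K$ for every $K\in[K_0,2K_0]$.*

*Proof.* **Vectors built from genes.** Let $J$ be a nonempty set of genes selected by one run within the horizon. Put
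$$
v_J=c\min\{(N|J|)^{-1/2},(\ell|J|)^{-1}\}\sum_{j\in J}\sigma_jX_j .
$$
By Lemma 5, this vector is admissible for small $c$. It is orthogonal to all directions of that run computed after $J$ has been selected. If $f\in\mathcal F$ is free of $J$, then $\sigma_j\langle X_j,f\rangle\ge c\sqrt\ell$ for each $j\in J$. Hence
$$
\sqrt\ell\,\langle v_J,f\rangle\ge c\min\{(|J|/b)^{1/2},1\}\ge c(|J|/K)^{1/2}.\tag{A.8}
$$

**No single direction carries much mass.** For $t\ge2$, apply Lemma 8 with $\mathcal F_1=\{e_t\}$, $\mathcal F_2=\{e_1,\dots,e_{t-1}\}$ and $v=v_{\{j_{t-1}\}}$. Lemma 6 gives $\mu(A_t\setminus A_{t-1})\le C\log N$, so
$$
\nu(\{e_t\})\le CK^{3/4}(\log N)^{1/2}.\tag{A.9}
$$
For $t=1$, this follows from $\nu(\{e_1\})\le\mu(H_1)$. The same bound holds for run $B$.

**Vectors built from the covariate.** Let $v_0=\pm u/(C\sqrt N)$, with the sign of $\langle u,e_1\rangle$. On $\mathcal G$ it is admissible. It is orthogonal to every $e_t'$, and $\langle v_0,e_t\rangle\ge\rho_0:=c/(\omega\sqrt N)$ for $t\le K$.

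The vector $(\rho_0e-v_0)/2$ is also admissible. Its inner product with each $e_t$ is nonpositive, and its inner product with each $e_t'$ is at least $\rho_0/4$, for $t\le K$. So Lemma 8 applies with $\mathcal F_1$ taken from either run, $\mathcal F_2$ from the other, and
$$
\eta_0=c\,\omega^{-1}(\ell/N)^{1/2}.
$$
Note that $\eta_0K\ge c(\log N)^{11/4}$.

**Amplification.** One run is assigned mass at least $K/11$. The remaining argument is symmetric and $|S_K\setminus S_K'|=|S_K'\setminus S_K|$, so suppose it is run $A$.

Let $I=\lceil\log_2\log N\rceil$. By (A.9), any $I+1$ directions carry mass $o(K)$. We can therefore choose $t_I<t_{I-1}<\dots<t_0\le K$ with
$$
\nu(\{e_t:t\le t_I\})\ge K/40,\qquad \nu(\{e_t:t_i<t\le t_{i-1}\})\ge2^{-i}K/40\quad(1\le i\le I).
$$
Put $J_i=S_{t_i}\setminus S_K'$ and $q_i=|J_i|/K$. Take $\mathcal F_2=\{e_1',\dots,e_K'\}$.

Lemma 8 on the first interval, with $\eta_0$, followed by Lemma 6, gives $|J_I|\ge\log^2N$. On the interval $(t_i,t_{i-1}]$, use $v_{J_i}$ and (A.8) to obtain
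$$
\mu(A_{t_{i-1}}\setminus B_K)\ge c\,4^{-i}q_i^{1/2}K-1 .
$$
Since $|J_{i-1}|\ge|J_I|\ge\log^2N$, the additive terms in Lemma 6 can be absorbed. Thus $q_{i-1}\ge c\,4^{-i}q_i^{1/2}$. Iterating, with $q_I\ge1/N$,
$$
\log q_0\ge\sum_{i=1}^I2^{1-i}\log(c\,4^{-i})-2^{-I}\log N\ge-C .\qquad\square
$$

Once the runs have separated, they stay apart.

**Lemma 10.** *If $C_0$ is large enough, then $\mu\{(A_{k_*}\setminus A_{K_0})\cap B_{k_*}\}\le b$.*

*Proof.* Divide the steps into consecutive blocks of length $b$, the last possibly shorter. Let $A[a]$ and $B[a]$ be the unions of the regions in block $a$ of the two runs. Put $a_0=K_0/b\ge C_0$. By (A.5), every block number satisfies $a^\alpha\le\Lambda$. We prove by induction on $a>a_0$ that
$$
\ell D(e_t,e_{t'}')^2\ge c\,a^\alpha\quad\text{for all $t$ in block $a$ and all }t'\le k_*.\tag{A.10}
$$

**A consequence of (A.10).** Suppose $\ell D(f,f')^2\ge M$ for all $f$ in block $a$ of run $A$ and all $f'$ in block $a'$ of run $B$. Let $\vartheta$ be the smallest threshold in these blocks. A point of $A[a]\cap B[a']$ has $|\langle x,(f\pm f')/2\rangle|\ge\vartheta$ for some pair and some sign. These vectors have squared norms at most $\sigma^2=1-M/(4\ell)$, and $\sigma^2\ge1/2$.

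For each sign, Lemma 5c and (A.3) give $\Delta\le C\{(b-1)\ell/N\}^{1/2}\le C\ell^{-1/2}$ in Lemma 4. That lemma, (A.2) and (A.4) imply
$$
\mu(A[a]\cap B[a'])\le C(a+a')\,b\,e^{-cM}.
$$
Under (A.10) we may take $M=c\{a^{\alpha^2}+(a')^{\alpha^2}\}$:

- If $a'\le3a$, this is immediate.
- If $a'>3a$ and $ab\le L/2$, combine (A.10) with (A.7).
- If $ab>L/2$, use $a\ge c\Lambda\ge c(a')^\alpha$.

Summing over $a'$ gives
$$
\mu(A[a]\cap B_{k_*})\le Cb\exp(-ca^{\alpha^2}).\tag{A.11}
$$
Choose $C_0\ge100$ so large that the right sides sum to at most $b$ over $a>a_0$.

**Initial blocks.** Let $K_0<t\le2K_0$. If $|t-t'|\le c_1K_0/2$, Lemma 9 gives $|S_{t-1}\setminus S'_{t'-1}|\ge c_1K_0/2$, and Lemma 7 applies. Otherwise (A.7) applies. In both cases $\ell D(e_t,e'_{t'})^2\ge c\min(a_0,\Lambda)$. This proves (A.10) for $a_0<a\le2a_0$.

**Induction step.** Let $a>2a_0$, and consider the preceding $g=\min(\lfloor a/2\rfloor,\lfloor L/b\rfloor-1)$ blocks. Their numbers exceed $a_0$, and $g\ge a_0$. By Lemma 6, run $A$ sweeps new mass at least $gb/2-C\log N$ during these blocks. By the induction hypothesis and (A.11), at most $b$ of that mass lies in $B_{k_*}$.

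A second use of Lemma 6 shows that at least $gb/5$ genes selected in these blocks are never selected by run $B$. Lemma 7 now gives $\ell D(e_t,e'_{t'})^2\ge c\min(a,\Lambda)\ge ca^\alpha$. This constant does not depend on the constant in the induction hypothesis, so the induction closes. Summing (A.11) proves the lemma. □

*Proof of Theorem 2.* Apply Lemma 10 and (A.6) to the system with one gene removed, keeping the same $\ell$, $b$ and $K_0$. By (A.1), the Cauchy–Schwarz inequality and the beta law,
$$
E\big[\,|(S_{k_*}\setminus S_{K_0})\cap S'_{k_*}|\,1_{\Omega_0}\big]\le2b+CN\,P(\Omega_0\setminus\mathcal G)^{1/2}=O(b).
$$
Since $P(\Omega_0)\to1$, the number of shared genes is at most $K_0+O_p(b)$. This proves the bound in part a. The bound is $o(N/\log N)$ because $\ell\ge\log N$.

In part b, the first term of this bound dominates the second. This gives the upper bound and the vanishing overlap. By Theorem 1b, the number of shared genes exceeds $k/2$ with probability tending to one for every diverging $k=o(N/\ell^2)$. Hence the reciprocal is also $O_p(1)$.

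For part c, it suffices to show that $S_k\subset M_m$ and $S_k'\subset M_m'$ with probability tending to one, since screening then changes neither run. Define $\vartheta_1$ and $\vartheta_2$ by $2p\bar\Phi(\vartheta_1)=3k$ and $2p\bar\Phi(\vartheta_2)=m/2$. With probability tending to one, $\theta_t\ge\vartheta_1$ for all $t\le k$, and every gene with $|\langle X_j,e_1\rangle|\ge\vartheta_2$ belongs to $M_m$. Since $m/k\ge N^\alpha$, (A.2) gives $\vartheta_1-\vartheta_2\ge c\ell^{-1/2}\log N$.

Let $d^2=Ck\ell/N=o(\ell^{-1}\log N)$. If a unit vector $f$ is independent of $X_j$ and $\|f-e_1\|\le d$, then
$$
P\big(|\langle X_j,f\rangle|\ge\vartheta_1,\ |\langle X_j,e_1\rangle|<\vartheta_2\big)\le\frac{3k}p\,\bar\Phi\Big(\frac{\vartheta_1(1-d^2/2)-\vartheta_2}{d}\Big)\le\frac{3k}p\,N^{-10}.
$$
Apply this to those of the first $k$ directions of the run without gene $j$ that lie within $d$ of $e_1$. Sum over genes and steps. By Lemma 5c, $S_k\subset M_m$ with probability tending to one. The argument for run $B$ is identical. □

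*Proof of Corollary 3.* Here the weights have their original scale. We have $N/n\to P(\delta=1)>0$. Also $nw_i=\delta_{(i)}/\hat G(Y_{(i)}-)$, where $\hat G$ is the Kaplan–Meier estimator of $P(C>t)$. For continuous distributions, $\hat G$ is uniformly consistent up to the endpoint of $Y$ (Stute and Wang [1993]). Since $P(C>\tau_T)>0$, the positive weights lie in $[1/n,C/n]$ with probability tending to one.

Under the stated assumptions, weighted averages of integrable functions of $(Y,X^{(1)},U)$ converge to the corresponding expectations for $(T,X^{(1)},U)$ (Stute [1993]). Fix a proper subset of the true genes, with or without $U$. The population residual of $T$ has positive covariance with $\beta^TX^{(1)}$, so some omitted true gene has a score converging to a nonzero limit.

The sample residual $r$ for this subset is independent of the null genes. Their largest score is therefore $O_p(\sqrt\ell\,\|Wr\|)=O_p\{(\ell/n)^{1/2}\}=o_p(1)$. There are finitely many subsets, so both runs select all true genes first with probability tending to one.

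From then on, they coincide with the runs started from $Z=(1,X^{(1)})$. Conditionally on the survival data and the true genes, (C1)–(C3) hold on an event of probability tending to one, after decreasing $\alpha$ if necessary. Theorem 2a completes the proof. □
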